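# On the Simulation of Linear Threshold Neurons by Generalized RBF Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedrichs and Schmitt proved that a binary radial basis function (RBF) neuron can compute all Boolean linear threshold functions, whatever weighted norm it is given. We derive this theorem from a single comparison of two distances. The center is chosen so that every positive input is nearer to it than every negative input, and the radius is then the distance to the farthest positive input. The proof uses no change of coordinates, no adjustment of the threshold, and no calculation of the radius. Short arguments also determine the norms for which the inclusion is proper and recover the known lower bounds on the Vapnik-Chervonenkis (VC) dimension of RBF networks with binary inputs.

**Keywords:** radial basis functions, linear threshold functions, weighted norms, Boolean functions, Vapnik-Chervonenkis dimension

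## 1 Introduction

Comparing neuron models by the Boolean functions they compute is one of the oldest themes in the theory of neural networks. The usual point of reference is the linear threshold neuron, which accepts the inputs in a halfspace (see, e.g., [7, 8]). A generalized binary radial basis function (RBF) neuron instead accepts the inputs in an ellipsoid. A weighted norm fixes the shape of the ellipsoid, and only the center and the radius can be adjusted.

The main theorem of Friedrichs and Schmitt [5, Theorem 1] says that, on Boolean inputs, the second model can simulate the first for every choice of the weighted norm. Their proof moves the separating hyperplane off the inputs and turns ellipsoids into spheres by means of a matrix square root. It then rotates the hyperplane into a standard position, constructs a large tangent sphere, and transforms this sphere back. We know of no other published proof for weighted norms. There is, however, a shorter argument that we regard as folklore: perturb the threshold inequality by a small quadratic term and complete the square. Both arguments construct an ellipsoid whose boundary follows a prescribed hyperplane.

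In this article we give a proof that leaves the position of the hyperplane aside and looks only at the order of the distances. Once the center is nearer to all positive inputs than to any negative input, a suitable radius exists automatically. Section 3 contains the proof and compares it with the two earlier arguments.

The ideas behind the proof have a history. That a distant center orders points in the same way as a linear function is known in preference modeling, where the vector model is a limit of the ideal point model (see Carroll [4]). Fixing the center of a separating sphere first and selecting the radius afterwards is the approach to classification of Astorino and Gaudioso [2], which Astorino and Fuduli [1] combine with a distant center. Our contribution is to use these ideas to remove the auxiliary steps from the proof of the theorem.

We also treat the companion results of [5] on Boolean inputs. There, the two models are shown to be equivalent for the Euclidean norm and inequivalent for one particular weighted norm. In Section 3 we show that they are equivalent exactly when the matrix of the norm is diagonal. In Section 4 we obtain the lower bound $nk+1$ on the Boolean VC dimension for binary and Gaussian RBF networks by one common argument, based, as in [5], on a construction of Bartlett [3]. None of the proofs depends on a cited result. The definitions are collected in Section 2.

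## 2 Neuron Types, Networks, and Boolean VC Dimension

We use the models of [5]. A real, symmetric, positive definite $(n\times n)$-matrix $A=(a_{ij})$ defines the *weighted norm* $\|y\|_A=(y^TAy)^{1/2}$. Such a matrix is invertible, since $Ay=0$ implies $y^TAy=0$ and hence $y=0$. By symmetry,

$$\|x-c\|_A^2=\|x\|_A^2-2x^TAc+\|c\|_A^2. \tag{1}$$

The following neurons receive an input $x\in\mathbb{R}^n$. The first two have outputs in $\{0,1\}$. The matrix $A$ is always fixed in advance.

- **Linear threshold neuron**

  Given a weight vector $w\in\mathbb{R}^n$ and a threshold $\theta\in\mathbb{R}$, it outputs 1 if and only if $x^Tw\ge\theta$.

- **Generalized binary RBF neuron**

  Given a center $c\in\mathbb{R}^n$ and a radius $r\ge0$, its output $g_{c,r}(x)$ is 1 if and only if $\|x-c\|_A\le r$.

- **Generalized Gaussian RBF neuron**

  Given a center $c\in\mathbb{R}^n$ and a width $\sigma>0$, it outputs $h_{c,\sigma}(x)=\exp(-\|x-c\|_A^2/\sigma^2)$.

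Networks occur only in Section 4. They have $n$ inputs, one fully connected hidden layer, and a linear threshold neuron as output node.

**Definition 1.** *A network $\mathcal N$* shatters *a set $S$ if every function $S\to\{0,1\}$ is computed by $\mathcal N$ for some choice of its parameters. The* Boolean VC dimension $\mathrm{BVCdim}(\mathcal N)$ *is the largest cardinality of a shattered subset of $\{0,1\}^n$.*

## 3 Threshold Neurons vs. Binary RBF Neurons with Weighted Norms

We begin with the theorem of Friedrichs and Schmitt.

**Theorem 1.** *Let $A$ be any symmetric, positive definite $(n\times n)$-matrix. Every function $f:\{0,1\}^n\to\{0,1\}$ computed by a linear threshold neuron is also computed by a generalized binary RBF neuron with norm $\|\cdot\|_A$.*

*Proof.* If $f$ is identically 0, take radius 0 and any center outside $\{0,1\}^n$. Otherwise, let $w$ be the weight vector of the threshold neuron and put $c=tA^{-1}w$, with $t\in\mathbb R$ to be chosen. Whenever $f(p)=1$ and $f(q)=0$, we have $p^Tw>q^Tw$ and, by (1),

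$$\|q-c\|_A^2-\|p-c\|_A^2\;=\;\|q\|_A^2-\|p\|_A^2+2t\,(p^Tw-q^Tw). \tag{2}$$

There are only finitely many such pairs $(p,q)$, so for large $t$ all these differences are positive. With $r=\max\{\|p-c\|_A: f(p)=1\}$, a Boolean input $x$ then satisfies $\|x-c\|_A\le r$ if and only if $f(x)=1$. □

The proof covers the cases where inputs lie on the hyperplane, where $w=0$, and where $f$ is identically 1 (then there are no pairs and any $t$ will do). It remains valid when $\{0,1\}^n$ is replaced by any finite subset of $\mathbb{R}^n$. For Boolean inputs and integer weights one may take $t=\sum_{i,j}|a_{ij}|$, because then $\|p\|_A^2\le t$ and $p^Tw-q^Tw\ge1$.

Compared with [5], the shift of the hyperplane, the matrix square root, both affine transformations, and the tangent spheres have disappeared. The folklore argument is a closer competitor. After setting the zero function aside in the same way, it takes four steps:

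1. Use finiteness to lower $\theta$ so that $f$ is unchanged and no input lies on the hyperplane.
2. Use finiteness again to find $\varepsilon>0$ such that $x^Tw-\theta-\varepsilon\|x\|_A^2$ has the same sign as $x^Tw-\theta$ on all inputs.
3. Complete the square to obtain $c=A^{-1}w/(2\varepsilon)$ and $r^2=\|c\|_A^2-\theta/\varepsilon$.
4. Verify that this value of $r^2$ is nonnegative.

This argument reaches the same centers as our proof, and its second step corresponds to our choice of $t$. It needs the first step because the perturbation would otherwise misclassify every nonzero input on the hyperplane. In (2), by contrast, the threshold does not occur, the term $\|c\|_A^2$ cancels, and the inequality $p^Tw>q^Tw$ is strict from the outset. Moreover, our radius is a distance and therefore nonnegative. So the first and fourth steps drop out, and only the expansion (1) is left of the third.

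Comparing distances also settles when the inclusion in Theorem 1 is proper. The next statement extends the equivalence for the Euclidean norm [5, Corollary 4]. Its proof ends with the classical convexity argument for parity, a version of which appears in [5, Lemma 2].

**Theorem 2.** *The generalized binary RBF neuron with norm $\|\cdot\|_A$ and the linear threshold neuron compute the same class of Boolean functions if and only if $A$ is diagonal.*

*Proof.* Let $A$ be diagonal. For Boolean $x$ we have $x_i^2=x_i$, so that

$$\|x-c\|_A^2=\sum_{i=1}^n a_{ii}(1-2c_i)\,x_i+\|c\|_A^2 .$$

Hence $\|x-c\|_A^2\le r^2$ is a linear threshold condition. Theorem 1 gives the opposite inclusion.

Now let $a_{ij}\neq0$ for some $i\ne j$, and put $c=(e_i+e_j)/2$, where $e_i,e_j$ are standard unit vectors. The inputs $0$ and $e_i+e_j$ have squared distance $(a_{ii}+a_{jj}+2a_{ij})/4$ from $c$. The inputs $e_i$ and $e_j$ have squared distance $(a_{ii}+a_{jj}-2a_{ij})/4$. With the smaller of the two distances as radius, the RBF neuron outputs 1 on one pair and 0 on the other. Both pairs have midpoint $c$. A linear threshold neuron with these outputs would therefore satisfy both $c^Tw\ge\theta$ and $c^Tw<\theta$, which is impossible. □

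## 4 On the Boolean VC Dimension of Binary and Gaussian RBF Networks

Theorem 1 is applied in [5, Corollary 6 and Theorem 7] to obtain two lower bounds on the Boolean VC dimension. We prove them together, using the shattered set of Bartlett [3]. The Gaussian case rests on the standard device of letting one exponential term dominate a sum (see, e.g., [6, Lemma 9]). Unlike [5], we give each Gaussian neuron its own output weight, so that distances belonging to different neurons never have to be compared.

**Theorem 3.** *Let $\mathcal N$ be a network with $n$ inputs and $k$ hidden nodes, where $1\le k\le 2^{n+1}/(n^2+n+2)$. Suppose that the $i$-th hidden node is a generalized binary or Gaussian RBF neuron with an arbitrary, fixed, symmetric, positive definite matrix $A_i$. Then*

$$\mathrm{BVCdim}(\mathcal N)\ge nk+1 .$$

*Proof.* A Hamming ball of radius 2 in $\{0,1\}^n$ has $(n^2+n+2)/2$ elements, so fewer than $k$ such balls cannot cover $\{0,1\}^n$. We can thus successively choose $m_1,\dots,m_k\in\{0,1\}^n$ with pairwise Hamming distance at least 3. Let $S_i$ consist of the $n$ points at Hamming distance 1 from $m_i$. The sets $\{m_i\}\cup S_i$ are pairwise disjoint, and so

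$$S=\{m_1\}\cup S_1\cup\dots\cup S_k$$

has $nk+1$ elements. We show that $\mathcal N$ shatters $S$.

Given $f:S\to\{0,1\}$, put $D=\{x\in S:f(x)=f(m_1)\}$ and $P_i=\{m_i\}\cup(D\cap S_i)$. Then $D=S\cap(P_1\cup\dots\cup P_k)$. The set $P_i$ consists exactly of the Boolean solutions of

$$\sum_{j=1}^n u_{ij}\,|x_j-(m_i)_j|\le1,$$

where $u_{ij}=1$ if flipping the $j$-th bit of $m_i$ yields an element of $D$, and $u_{ij}=2$ otherwise. This is a linear threshold condition, because $|x_j-(m_i)_j|$ equals $x_j$ or $1-x_j$ according to the value of $(m_i)_j$. By Theorem 1 there are $c_i$ and $r_i$ with

$$P_i=\{x\in\{0,1\}^n:\|x-c_i\|_{A_i}\le r_i\}.$$

If the $i$-th hidden node is binary, let $\varphi_i=g_{c_i,r_i}$. If it is Gaussian, let

$$\varphi_i(x)=\exp(r_i^2/\sigma^2)\,h_{c_i,\sigma}(x)=\exp\left(\frac{r_i^2-\|x-c_i\|_{A_i}^2}{\sigma^2}\right).$$

In either case $\varphi_i$ is a constant multiple of the output of the node, is nonnegative, and is at least 1 on $P_i$. For sufficiently small $\sigma>0$, each $\varphi_i$ is less than $1/(2k)$ on the finite set $\{0,1\}^n\setminus P_i$. Thus $\sum_i\varphi_i$ is at least 1 on $D$ and less than $1/2$ on $S\setminus D$. The output neuron computes $f$ by testing $\sum_i\varphi_i\ge1/2$ if $f(m_1)=1$, and $-\sum_i\varphi_i\ge-1/2$ if $f(m_1)=0$. □

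## 5 Conclusions

The simulation of linear threshold neurons by generalized binary RBF neurons follows from the single identity (2). The proof uses only the symmetry and invertibility of the matrix of the norm and the finiteness of the input set. It is shorter than the earlier arguments because it compares inputs with one another rather than with a hyperplane.

By Theorem 2, every non-diagonal matrix yields Boolean functions beyond the linear threshold functions. The question raised in [5] of how many Boolean functions a given norm can compute is not answered by these arguments.
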